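# On Testing the Quasipolyhedrality of Convex Functions along Lines

Claude

*Autonomous unpublished manuscript*

Fajardo showed that a proper lower semi-continuous convex function on $\mathbb{R}^n$, whose domain has polyhedral cones of feasible directions, is quasipolyhedral if it passes a finiteness test on every polytope in its domain. We determine how far this test can be reduced. Segments are enough, and not even one line can be left out. When only segments with directions in a spanning set are tested, we describe, up to countable unions, the sets where a finite-valued convex function can fail to be locally polyhedral, and we compute their largest dimension. The description is exact for countable sets, and this settles the planar case. For finite-valued co-finite functions of $n\ge2$ variables, open cones of directions can be left out if the conjugate is tested too. Such a joint test can fail precisely when the two sets of omitted vectors contain either a pair of orthogonal vectors, or a pair of flats, with dimensions adding up to $n-1$, on which the inner product is identically one.

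*Keywords:* Quasipolyhedral functions, separately piecewise affine functions, singular sets, subdifferential, conjugate function

## 1. Introduction

In the convex semi-infinite program

$$(\mathrm{P})\qquad \min g(x)\quad\text{s.t. }\langle a_t,x\rangle\le b_t,\ t\in T,$$

the constraints amount to the single inequality $f(x)\le0$, where

$$f(x):=\sup\{\langle a_t,x\rangle-b_t,\ t\in T\}.$$

The local methods of polyhedral programming become available when $f$ is *quasipolyhedral*, that is, when every non-empty intersection of its epigraph with a polytope is a polytope. These functions were studied in [4] in the finite-valued case, and by Fajardo [3] in general.

According to [3, Lemma 2.7], a quasipolyhedral function satisfies

$$(\mathrm D)\qquad\text{the cone of feasible directions of }\operatorname{dom}f\text{ is polyhedral at every point of }\operatorname{dom}f.$$

Theorem 3.4 in [3] provides a converse. A proper lower semi-continuous (lsc) convex function satisfying (D) is quasipolyhedral if it has a representation in which, for every non-empty polytope $P\subset\operatorname{dom}f$, the set of affine minorants active somewhere on $P$ is non-empty and finite. Moreover, by [3, Prop. 4.4], a finite-valued co-finite function is quasipolyhedral exactly when its conjugate $f^*$ is, so the test may be applied to either function. We ask which polytopes are really needed, what survives when some are omitted, and whether the work can be divided between $f$ and $f^*$.

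Criteria for polyhedrality through sections and projections go back to Klee [7]. The results closest to ours concern integer slopes. Kedlaya and Xiao [6, Th. 3.2.4] gave a test along lines in that setting. Kedlaya and Tynan [5, Th. 6.1] proved that a continuous function on an open convex set is locally polyhedral if it is convex and piecewise affine, with integer slopes, on every segment parallel to a coordinate axis. We shall see that this fails for rational slopes. It is then natural to look for the possible sets of singular points, as Saint Raymond [9], Siciak [10] and Błocki [2] did for separately real analytic functions.

Section 2 shows that, under (D), segments can replace polytopes. In Section 3 we keep only the segments with directions in a set $\Theta$ spanning $\mathbb{R}^n$. For finite-valued convex functions, Theorem 3.4 identifies the singular sets, up to countable unions, with the relative boundaries of certain convex cylinders. If $\Theta$ omits some direction, their largest dimension is

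$$m(\Theta):=\max\{\dim V-1\mid V\text{ is a subspace not spanned by }V\cap\Theta\}.\tag{1}$$

Theorem 3.5 determines exactly the countable singular sets, and there are no others when $m(\Theta)=0$. For $m(\Theta)\ge1$ we do not obtain an exact description of individual uncountable singular sets. Section 4 finds all the pairs of direction sets for which testing a finite-valued co-finite function along the first, and its conjugate along the second, guarantees quasipolyhedrality (Theorem 4.6). Two constructions account for every failure.

Our notation is that of [3] and [8]. We write $\operatorname{cone}X$ for the convex cone generated by $X$, origin included, and $X^\circ$ for the polar of a cone. For a convex set $C$, the symbols $\operatorname{rint}C$, $\operatorname{rbd}C$, $\operatorname{lin}C$, $\delta_C$ and $\delta_C^*$ stand for its relative interior, relative boundary, lineality space, indicator function and support function. The subspace parallel to $\operatorname{aff}C$ is $\operatorname{dir}C$, and $\dim f:=\dim(\operatorname{dom}f)$. A *flat* is a non-empty affine set, segments are compact, and countable sets may be finite. A proper lsc convex function is *co-finite* when its conjugate is finite-valued. An affine minorant $\ell$ of $f$ is *active* at $x$ if $\ell(x)=f(x)$.

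The cone of feasible directions of $C$ at $x\in C$ is $D_C(x):=\operatorname{cone}(C-x)$. If it is polyhedral, then $C$ coincides with $x+D_C(x)$ near $x$, because $C$ contains a polytope with the same cone at $x$.

## 2. Quasipolyhedrality along segments

In this section $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is a proper lsc convex function.

**Definition 2.1.** A point $x\in\operatorname{dom}f$ is *regular* if $f$ coincides with a polyhedral function on a neighborhood of $x$ in $\mathbb{R}^n$. The other points of $\operatorname{dom}f$ form the *singular set* $\operatorname{Sing}f$.

The function $f$ is quasipolyhedral if and only if $\operatorname{Sing}f=\emptyset$. Necessity follows from [3, Lemmas 2.5–2.7]. Sufficiency holds because a closed convex set whose cones of feasible directions are all polyhedral is quasipolyhedral [1, Th. VII.1.6]. Near a regular point $x$, the restriction of $f$ to its domain is the maximum of finitely many affine minorants active at $x$.

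**Definition 2.2.** A *direction set* is a set $\Theta\subset\mathbb{R}^n\setminus\{0\}$ that is invariant under multiplication by non-zero scalars. We call $f$ *$\Theta$-quasipolyhedral* if it is piecewise affine, with finitely many pieces, on every segment in $\operatorname{dom}f$ parallel to a vector of $\Theta$. A subspace $V$ is *complete* for $\Theta$ if $V+(\Theta\cup\{0\})=\mathbb{R}^n$.

We say that a vector $d$ is *straight* at $x$ if $f$ is finite and affine on $[x,x+\delta d]$ for some $\delta>0$. By compactness, a finite-valued $f$ is $\Theta$-quasipolyhedral if and only if every vector of $\Theta$ is straight at every point. We also say that $f$ is *affine along* a subspace $V$ at $x$ if it is finite and affine on a neighborhood of $x$ in $x+V$.

**Lemma 2.3.** *Let $f=\sup_k\ell_k$, where $\{\ell_k\}$ is a sequence of affine functions whose coefficients tend to zero. Then $f$ is finite-valued and non-negative, and every point where $f>0$ is regular.*

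**Proof.** The sequence tends to zero uniformly on bounded sets. This gives the first assertion. It also shows that, near a point with $f(x)>0$, all but finitely many $\ell_k$ stay below $f(x)/2$, while $f$ stays above this value. □

**Lemma 2.4.** *Let $f$ be affine along $V$ at $x$, and let $\theta\notin V$ be straight at $x$. For all small $\delta>0$, $f$ is affine along $V+\mathbb{R}\theta$ at $x':=x+\delta\theta$. Moreover, every affine minorant active at $x'$ is active on a neighborhood of $x$ in $x+V$.*

**Proof.** Let $f$ be affine on $[x,x+2\delta\theta]$ and on a ball $N$ of $x+V$ centered at $x$. Put $\Pi:=\operatorname{conv}(N\cup\{x+2\delta\theta\})$, and let $\alpha$ be an affine function agreeing with $f$ on $N$ and at $x+2\delta\theta$. Then $f-\alpha\le0$ on $\Pi$, with equality at $x'\in\operatorname{rint}\Pi$. A convex function attaining its maximum at a relative interior point is constant [8, Th. 32.1], so $f=\alpha$ on $\Pi$. If $\ell$ is a minorant active at $x'$, the same argument applies to $\ell-\alpha$. □

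**Proposition 2.5.** *Let $f$ be $\Theta$-quasipolyhedral and satisfy* (D). *If $f$ is affine at $x$ along a complete subspace $V$, then $x$ is regular.*

**Proof.** We use decreasing induction on $\dim V$. After a translation and the subtraction of an affine function, $x=0$ and $f$ vanishes near $0$ in $V$. Let $D:=D_{\operatorname{dom}f}(0)\supset V$. If $D=V$, which includes the case $V=\mathbb{R}^n$, then $f=\delta_V$ near $0$. So assume $D\ne V$, and define

$$Q:=\operatorname{cone}(\operatorname{epi}f),\qquad p(v):=\inf\{\alpha\mid(v,\alpha)\in Q\}\quad(v\in D).$$

Since $V\times\{0\}\subset Q$, the positively homogeneous function $p$ is invariant under translations by $V$, and it vanishes on $V$. On $D$ we have $p\le f$, and every linear minorant of $f$ is a minorant of $p$.

Take $v\in D\setminus V$. By completeness there is $\theta\in\Theta\cap(v+V)$. It belongs to $D\setminus V$, so it is straight at $0$. Choose $x'=\delta\theta$ as in Lemma 2.4, with $\delta$ so small that $\operatorname{dom}f$ and $D$ coincide near $x'$. The subspace $V+\mathbb{R}\theta$ is complete, so $x'$ is regular by the induction hypothesis.

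Thus $f=\max_i\ell_i$ on $D\cap U$, where $U$ is an open neighborhood of $x'$ and the $\ell_i$ are finitely many affine minorants active at $x'$. By Lemma 2.4 they are linear and vanish on $V$. From $\max_i\ell_i\le p\le f$ we get $p=\max_i\ell_i$ on $D\cap U$. By homogeneity and invariance, this equality extends to the intersection of $D$ with the open set $\bigcup_{\lambda>0}(\lambda U+V)$, which contains $v$. In addition, $p(x')=f(x')$ gives $(v,p(v))\in Q$.

Finitely many of these open sets cover the unit vectors of $D\cap V^\perp$. Hence $p$ is, on $D$, the maximum of finitely many linear functions, and

$$Q=\{(v,\alpha)\mid v\in D,\ \alpha\ge p(v)\}$$

is polyhedral. Consequently $\operatorname{epi}f$ coincides with $Q$ near the origin. Since $p$ is continuous on $D$, we have $f=p$ near $0$ in $D$, while $f=+\infty$ outside $D$. So $0$ is regular. □

The choice $\Theta=\mathbb{R}^n\setminus\{0\}$ and $V=\{0\}$ gives the sufficiency in the next theorem. The necessity is contained in [3, Lemmas 2.6 and 2.7].

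**Theorem 2.6.** *A proper lsc convex function is quasipolyhedral if and only if it satisfies* (D) *and is piecewise affine on every segment in its domain.*

In particular, [3, Th. 3.4] remains true when its hypothesis on active minorants is imposed only on points and segments.

## 3. Characterizing singular sets

**Definition 3.1.** A non-empty closed convex set $C$ is a *$\Theta$-cylinder* if $\Theta\cap\operatorname{dir}C\subset\operatorname{lin}C$.

Suppose that a subspace $V$ is not complete, and take $v\notin V+(\Theta\cup\{0\})$. Then $\Theta\cap(V+\mathbb{R}v)\subset V$, so $x+V+\mathbb{R}_+v$ is a $\Theta$-cylinder for every $x$. Therefore

$$\text{every translate of an incomplete subspace is the relative boundary of a }\Theta\text{-cylinder.}\tag{2}$$

We begin with the necessary condition. Its first step has a counterpart for integer slopes in [5, Lemma 6.5].

**Proposition 3.2.** *Let $\Theta$ span $\mathbb{R}^n$. Let $f$ be a proper lsc convex function with $\dim f=n$, which satisfies* (D) *and is $\Theta$-quasipolyhedral. Then $\operatorname{Sing}f$ is covered by the relative boundaries of countably many $\Theta$-cylinders.*

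**Proof.** For $x\in\operatorname{dom}f$ put $V(x):=\operatorname{lin}D_{\operatorname{dom}f}(x)$. Near each of its points, $\operatorname{dom}f$ coincides with a polyhedral set, so there are only countably many flats of the form $x+V(x)$. In view of (2), we need only consider points for which $V(x)$ is complete.

Call *cell* a set with non-empty interior of the form $\{f=\ell\}$, where $\ell$ is an affine minorant of $f$. Cells are closed and convex. Distinct cells have disjoint interiors, so there are countably many.

We first show that $x$ lies in a cell whenever $V(x)$ is complete. If $x\in\operatorname{int}\operatorname{dom}f$, apply Lemma 2.4 successively to the vectors of a basis contained in $\Theta$, staying inside $\operatorname{int}\operatorname{dom}f$. We arrive at a point near which $f$ is affine. The corresponding minorant is active at all the preceding points, and so at $x$.

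If $x$ is a boundary point, take $v\in\operatorname{int}D_{\operatorname{dom}f}(x)$. Then $v\notin V(x)$, and there is $\theta\in\Theta\cap(v+V(x))$, which is also interior to that cone. For small $\delta>0$, the point $x+\delta\theta$ belongs to $\operatorname{int}\operatorname{dom}f$ and hence to a cell. This cell contains $x$ by Lemma 2.4.

Now let $x\in\operatorname{Sing}f$ with $V(x)$ complete. Let $F$ be the intersection of $x+V(x)$ with all the cells containing $x$. If $\{f=\ell_0\}$ is one of them, then $F$ is obtained by intersecting it with $x+V(x)$ and with the flats $\{\ell=\ell_0\}$ given by the others. Finitely many of these flats suffice, so only countably many sets $F$ occur.

We claim that

$$\Theta\cap\operatorname{dir}F\subset D_F(x).\tag{3}$$

Take $\theta\in\Theta\cap\operatorname{dir}F$ and $x':=x+\delta\theta$, with $\delta>0$ small. As $\theta\in V(x)$, we have $x'\in\operatorname{dom}f$ and $V(x')=V(x)$. So $x'$ lies in a cell $\{f=\ell'\}$, which contains $x$ by Lemma 2.4. For any cell $\{f=\ell\}$ containing $x$, the functions $\ell$ and $\ell'$ agree on $F$, hence on $\operatorname{aff}F$. It follows that $\ell(x')=\ell'(x')=f(x')$. Thus $x'\in F$, which proves (3).

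If $x\in\operatorname{rint}F$, then $f$ is affine along $\operatorname{dir}F$ at $x$. This subspace is incomplete by Proposition 2.5, and (2) applies to $\operatorname{aff}F$.

If $x\in\operatorname{rbd}F$, put $W:=\operatorname{span}(\Theta\cap\operatorname{dir}F)$ and consider the $\Theta$-cylinder $C:=\operatorname{cl}(F+W)$. Some linear function, non-constant on $F$, attains its maximum over $F$ at $x$. It vanishes on $W$, by (3) and the symmetry of $\Theta$. It therefore attains its maximum over $C$ at $x$, and $x\in\operatorname{rbd}C$.

In both cases the cylinder can be chosen to depend only on $F$. □

Every such boundary does occur.

**Proposition 3.3.** *Let $C$ be a non-empty closed convex set with $\dim C<n$. There is a finite-valued convex function $f$ with $\operatorname{Sing}f=\operatorname{rbd}C$, which is invariant under translations by $\operatorname{lin}C$ and is piecewise affine on every segment not contained in $\operatorname{aff}C$.*

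**Proof.** Let $z$ be an affine map with zero set $\operatorname{aff}C$, and let $\rho(x):=\operatorname{dist}(x,C)^2$, a continuously differentiable convex function. Take a dense sequence $\{x_k\}$ in $\mathbb{R}^n\setminus C$, and let $\ell_k$ be the tangent affine minorant of $\rho$ at $x_k$. Choose $0<\varepsilon_k\le1$ so that the coefficients of $\varepsilon_k\ell_k$ tend to zero, and set

$$f:=\max\Big\{\|z\|_\infty,\ \sup_k\varepsilon_k\ell_k\Big\}.$$

All these functions are invariant under translations by $\operatorname{lin}C$, and

$$\|z\|_\infty\le f\le\max\{\|z\|_\infty,\rho\}.\tag{4}$$

If $x\notin C$, then $\ell_k(x)>0$ for $x_k$ close to $x$, so $x$ is regular by Lemma 2.3. Near a point of $\operatorname{rint}C$ we have $\rho=\operatorname{dist}(\cdot,\operatorname{aff}C)^2\le\|z\|_\infty$, and that point is regular by (4).

If $x\in\operatorname{rbd}C$, take a unit outer normal $v\in\operatorname{dir}C$ to $C$ at $x$. Then $f(x)=0$ and $0<f(x+tv)\le t^2$ for $t>0$. So $v$ is not straight at $x$, and $x$ is singular.

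Finally, for $x\in C$ and $d\notin\operatorname{dir}C$, (4) gives $f(x+td)=\|z(x+td)\|_\infty$ for small $|t|$. Hence $\pm d$ are straight at $x$, and the last assertion follows. □

When $n\ge2$ and $C$ is a half-line, $f$ passes the test on every line but one. Thus no line can be left out of Theorem 2.6, a fact which is obvious for $n=1$. The two propositions together give the following result.

**Theorem 3.4.** *Let $\Theta$ be a direction set spanning $\mathbb{R}^n$.*

(a) *A set is covered by the singular sets of countably many finite-valued $\Theta$-quasipolyhedral convex functions if and only if it is covered by the relative boundaries of countably many $\Theta$-cylinders.*

(b) *Suppose $\Theta\ne\mathbb{R}^n\setminus\{0\}$, and let $m=m(\Theta)$ be given by* (1). *For every $f$ as in Proposition 3.2, $\operatorname{Sing}f$ has $\sigma$-finite $m$-dimensional Hausdorff measure. For some finite-valued such $f$, it is a subspace of dimension $m$.*

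**Proof.** Let $C$ be a $\Theta$-cylinder with $\operatorname{rbd}C\neq\emptyset$. Then $\operatorname{lin}C\ne\operatorname{dir}C$, so $\operatorname{dir}C$ is not spanned by its vectors in $\Theta$. Hence $\dim C\le m(\Theta)+1$ and $\dim C<n$, and the function of Proposition 3.3 is $\Theta$-quasipolyhedral. Together with Proposition 3.2, this proves (a) and the first part of (b).

For the last part, let $V$ attain the maximum in (1). Take for $C$ a half-space of $V$ bounded by a linear hyperplane of $V$ containing $V\cap\Theta$. □

For countable sets we can be exact. A vector $v\ne0$ is *tangent* to $S$ at $s\in S$ if $(s_k-s)/\|s_k-s\|\to v/\|v\|$ for some sequence $s_k\to s$ in $S\setminus\{s\}$.

**Theorem 3.5.** *Let $\Theta\ne\mathbb{R}^n\setminus\{0\}$ be a direction set. A countable set $S$ is the singular set of a finite-valued $\Theta$-quasipolyhedral convex function if and only if $S$ is closed and no vector of $\Theta$ is tangent to $S$ at any of its points.*

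**Proof.** Suppose $S=\operatorname{Sing}f$. It is closed because the regular points form an open set. Given $s\in S$ and $\theta\in\Theta$, let $f$ be affine on $[s,s+\delta\theta]$. Since $S$ is countable, some point $x'$ of the open segment is regular. On an open ball $U$ centered at $x'$, $f$ is the maximum of finitely many affine minorants active at $x'$. They are also active at $s$, so their maximum equals $f$ on $\operatorname{conv}(\{s\}\cup U)$. The interior of this set misses $S$, and hence $\theta$ is not tangent to $S$ at $s$.

For the converse we cut caps off a strictly convex function, as is usual in polyhedral approximation. The point is to make the family of caps locally finite also along suitable rays issuing from $S$.

*Step 1. An auxiliary space.* Fix a unit vector $d\notin\Theta$. For $s\in S$, let $\Sigma_s$ be the set of unit vectors different from $d$ and not tangent to $S$ at $s$. It is open in the sphere and contains the unit vectors of $\Theta$. Form the disjoint union

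$$Y:=(\mathbb{R}^n\setminus S)\cup\{(s,\theta)\mid s\in S,\ \theta\in\Sigma_s\}.$$

Points of $\mathbb{R}^n\setminus S$ keep their usual neighborhoods. As a chart at $(s,\theta)$ we use

$$(t,v)\mapsto\begin{cases}s+tv,&t>0,\\(s,v),&t=0,\end{cases}\qquad 0\le t<\varepsilon,\quad\|v\|=1,\quad\|v-\theta\|<\varepsilon.$$

For small $\varepsilon$ this map takes values in $Y$, by the definition of $\Sigma_s$. The natural map $Y\to\mathbb{R}^n$ is continuous, and distinct points over the same $s$ have disjoint neighborhoods. So $Y$ is a locally compact Hausdorff space. It is second countable because $S$ is countable.

*Step 2. Small caps.* Choose $c_s>0$ with $\sum_sc_s(1+\|s\|)<+\infty$, and put

$$F(x):=\|x\|^2+\sum_{s\in S}c_s\|x-s\|.$$

For an affine function $\ell$ write $U(\ell):=\{\ell>F\}$. We claim that, for every $y\in Y$ and every neighborhood $O$ of $y$, there are $\ell$ and an open neighborhood $O'$ of $y$ with

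$$O'\cap(\mathbb{R}^n\setminus S)\subset U(\ell)\subset O\cap(\mathbb{R}^n\setminus S).\tag{5}$$

If $y\in\mathbb{R}^n\setminus S$, add $\delta^2$ to an affine minorant of $F$ active at $y$. Since $F-\|\cdot\|^2$ is convex, the resulting open set $U(\ell)$ contains $y$ and lies within distance $\delta$ of it.

If $y=(s,\theta)$, observe that $F-c_s\|\cdot-s\|$ is differentiable at $s$, because the remaining distance terms are differentiable there and have summable Lipschitz constants. Let $u$ be its gradient at $s$, and set

$$\ell(x):=F(s)+\langle u+(c_s+\delta)\theta,\ x-s\rangle.$$

For unit vectors $v$ and $t\ge0$,

$$(F-\ell)(s+tv)=R(tv)+t\big(c_s-(c_s+\delta)\langle\theta,v\rangle\big),$$

where $R(h)\ge\|h\|^2$ for all $h$, and $R(h)=o(\|h\|)$ as $h\to0$. This expression is negative when $t>0$ is small and $v$ is close to $\theta$. It can be negative only if $0<t<\delta$ and $\langle\theta,v\rangle>c_s/(c_s+\delta)$. In both cases, a small $\delta$ gives (5).

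*Step 3. The function.* Exhaust $Y$ by compact sets $Y_j\subset\operatorname{int}Y_{j+1}$, with $Y_j=\emptyset$ for $j\le0$. Apply (5) at each point of $Y_j\setminus\operatorname{int}Y_{j-1}$, with $O=\operatorname{int}Y_{j+1}\setminus Y_{j-2}$, and retain finitely many sets $O'$ covering this compact set. Doing so for all $j$, we obtain affine functions $\ell_k$ such that the sets $U(\ell_k)$ are relatively compact in $Y$ and form a locally finite family there, while the associated sets $O'$ cover $Y$. Define

$$f:=\max\Big\{F,\ \sup_k\ell_k\Big\}.$$

Then $f=F$ on $S$. Moreover, every point of $Y$ has a neighborhood on whose intersection with $\mathbb{R}^n\setminus S$ the function $f$ is the maximum of finitely many $\ell_k$. Therefore $f$ is finite-valued and convex, hence continuous, and it is regular outside $S$. For the same reason every $\theta\in\Sigma_s$ is straight at $s$. So $f$ is $\Theta$-quasipolyhedral.

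Suppose that some $s\in S$ were regular. Near $s$, $f$ would be the maximum of finitely many affine functions, each agreeing with $f$ on a non-empty open set. As $S$ is nowhere dense, these would be among the $\ell_k$. So some $\ell_k$ would equal $f$ on a segment $[s,s+\delta d]$. Since $f\ge F$ and $F$ is strictly convex, $U(\ell_k)$ would contain $s+td$ for $0<t<\delta$. These points have no cluster point in $Y$ as $t\to0$, because $d\notin\Sigma_s$. This contradicts the relative compactness of $U(\ell_k)$, and $\operatorname{Sing}f=S$. □

If $\Theta$ spans $\mathbb{R}^n$ and $m(\Theta)=0$, all singular sets are countable by Theorem 3.4, so Theorem 3.5 lists them all in the finite-valued case. In the plane, this covers every $\Theta$ that contains two independent vectors and omits some direction.

**Example 3.6.** Let $1\le j<n$, and let $\Theta$ consist of the non-zero vectors with at most $j$ non-zero coordinates. By Theorem 2.6, a finite-valued convex function is $\Theta$-quasipolyhedral exactly when it is quasipolyhedral in every group of $j$ variables, the others being fixed.

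A subspace of codimension $c$ is spanned by its non-zero vectors of minimal support [8, Section 22], and these have at most $c+1$ non-zero coordinates. On the other hand, the kernel of a $j\times n$ matrix with no vanishing minor of order $j$ misses $\Theta$. Hence the largest dimension of the singular set is $n-j-1$.

**Example 3.7.** The function

$$f(x_1,x_2):=\max\Big\{|x_1-x_2|,\ \sup_{k\ge0}\big(2^{-k}(x_1+x_2)-4^{-k}\big)\Big\}$$

has rational slopes. The inner supremum is at most $(x_1+x_2)^2/4$, and it is positive exactly when $x_1+x_2>0$. As in Proposition 3.3, $\operatorname{Sing}f=\{0\}$ and $f$ is piecewise affine on every segment not contained in the diagonal. So the integer slopes of [5, Th. 6.1] cannot be replaced by rational ones.

## 4. Testing a function together with its conjugate

In this section $f$ is convex, finite-valued and co-finite, so that the same is true of $f^*$. Denote by $E(f)$ the set of vectors $d$ such that $d$ or $-d$ fails to be straight at some point. Thus $f$ is $\Theta$-quasipolyhedral if and only if $\Theta\cap E(f)=\emptyset$.

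To every pair $(x,u)$ with $u\in\partial f(x)$ we attach the convex cones

$$A=A(x,u):=D_{\partial f^*(u)}(x),\qquad B=B(x,u):=D_{\partial f(x)}(u).$$

**Lemma 4.1.** *We have*

$$A=\{d\in B^\circ\mid d\text{ is straight at }x\}.\tag{6}$$

*In particular, $A\subset B^\circ$ and $B\subset A^\circ$. Furthermore,*

$$E(f)=\bigcup_{x\in\mathbb{R}^n}\ \bigcup_{u\in\partial f(x)}\pm(B^\circ\setminus A),\qquad E(f^*)=\bigcup_{x\in\operatorname{Sing}f}\ \bigcup_{u\in\partial f(x)}\pm(A^\circ\setminus B).\tag{7}$$

**Proof.** The relation $d\in B^\circ$ means that $u$ maximizes $\langle\cdot,d\rangle$ over $\partial f(x)$, that is, $f'(x;d)=\langle u,d\rangle$. The relation $d\in A$ means that $f(x+td)=f(x)+t\langle u,d\rangle$ for small $t>0$ (see [8, Ths. 23.4 and 23.5]). This gives (6).

As $\partial f(x)$ is non-empty and compact, every $d$ belongs to $B(x,u)^\circ$ for some $u$, and the first formula in (7) follows. Applied to $f^*$, it gives the second one with $x$ ranging over $\mathbb{R}^n$. At a regular point, $A=B^\circ$ and $B$ is polyhedral, so $A^\circ=B$ and the point contributes nothing. □

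We say that two flats $M,M^*$ form a *dual pair* if

$$\dim M+\dim M^*=n-1\quad\text{and}\quad\langle v,v^*\rangle=1\ \text{ for all }v\in M,\ v^*\in M^*.$$

**Proposition 4.2.** *If $f$ is not quasipolyhedral, then either there are orthogonal vectors $d\in E(f)$ and $d^*\in E(f^*)$, or there is a dual pair with $M\subset E(f)$ and $M^*\subset E(f^*)$.*

**Proof.** By Theorem 2.6, some vector $d$ is not straight at some point $x$. Let $G$ be the face of $\partial f(x)$ on which $\langle\cdot,d\rangle$ is largest. Take $u\in\operatorname{rint}G$ and put $L:=\operatorname{dir}G$. For the pair $(x,u)$ we have

$$d\in B^\circ\setminus A,\qquad B\cap d^\perp=L,\qquad A\subset B^\circ\subset L^\perp.$$

If $A^\circ\cap d^\perp$ contains a vector $d^*\notin L$, then $d^*\in A^\circ\setminus B$, and the first alternative holds by (7). We may therefore assume that

$$A^\circ\cap d^\perp=L.\tag{8}$$

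Separating $d$ from the convex cone $A$ inside $L^\perp$, we find a non-zero $h\in L^\perp\cap A^\circ$ with $\langle h,d\rangle\ge0$. Equality is excluded by (8), so we normalize to $\langle h,d\rangle=1$. The flats

$$M:=\{v\in L^\perp\mid\langle h,v\rangle=1\},\qquad M^*:=h+L$$

form a dual pair. We have $M^*\subset A^\circ$, and $M^*\cap B=\emptyset$ because $d\in B^\circ$. Similarly, $M\cap A=\emptyset$ because $h\in A^\circ$.

It remains to show that $M\subset B^\circ$. If $b\in B$, then $\langle b,d\rangle\le0$, so

$$b-\langle b,d\rangle h\in A^\circ\cap d^\perp=L.$$

Hence $\langle b,v\rangle=\langle b,d\rangle\le0$ for every $v\in M$. By (7), the second alternative holds. □

We shall show that each alternative occurs with no further exceptional direction. The next lemma is used in both constructions.

**Lemma 4.3.** *Let $K:=\operatorname{conv}\{0,u_1,u_2,\dots\}$, where $u_k\to0$, and let $u\in K$. If $\operatorname{cone}K+\mathbb{R}u$ is polyhedral, then so is $D_K(u)$.*

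**Proof.** For some $N$, the cone $\operatorname{cone}K+\mathbb{R}u$ is generated by $\pm u,u_1,\dots,u_N$. Near the origin it coincides with $\operatorname{conv}\{\pm u,u_1,\dots,u_N\}$. Thus, for large $k$, we can write $u_k=\beta u+\sum_{i\le N}\alpha_iu_i$, with $\alpha_i\ge0$ and $|\beta|+\sum_i\alpha_i\le1$. Then

$$u_k-u=\sum_{i\le N}\alpha_i(u_i-u)+\Big(1-\beta-\sum_{i\le N}\alpha_i\Big)(-u).$$

So finitely many of the generators $-u,\ u_1-u,\ u_2-u,\dots$ of $D_K(u)$ suffice. □

Let $\gamma:\mathbb{R}\to\mathbb{R}$ be the piecewise affine interpolant of $t^2$ at the integers. If $f_0\ge0$ is a finite-valued convex function with bounded singular set, consider

$$f(x):=\max\Big\{f_0(x),\ \sum_{i=1}^n\gamma(x_i)-\kappa\Big\}.\tag{9}$$

This function is finite-valued and co-finite, since $\gamma(t)\ge t^2$. For large $\kappa$ it agrees with $f_0$ near $\operatorname{Sing}f_0$ and is regular elsewhere. By (6), the cones $A$ and $B$ depend only on the values of $f$ near $x$. Hence $E(f)$ and $E(f^*)$ can be computed from $f_0$ at its singular points. We may also change the basis of $\mathbb{R}^n$, provided that the dual basis is used for $f^*$.

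**Proposition 4.4.** *Given non-zero orthogonal vectors $d,d^*$, there is a finite-valued co-finite convex function $f$ with $E(f)=\mathbb{R}d\setminus\{0\}$ and $E(f^*)=\mathbb{R}d^*\setminus\{0\}$.*

**Proof.** Choose coordinates $(s,r,z)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{n-2}$ in which $d=(1,0,0)$ and, in the dual coordinates, $d^*=(0,1,0)$. Let

$$\Lambda:=\{(c,a)\in\mathbb{Z}\times\mathbb{Z}^{n-2}\mid c\ge\|a\|^2\}.$$

Its convex hull $P=\{(c,a)\mid c\ge\sum_i\gamma(a_i)\}$ is quasipolyhedral, with recession cone $\mathbb{R}_+(1,0)$. The vectors $2^{-c}(-1,c,a)$, for $(c,a)\in\Lambda$, form a sequence tending to zero. Let $K$ be the convex hull of these vectors and the origin, which is compact. Define $f$ by (9), with

$$f_0:=\max\{\delta_K^*,q\},\qquad q(s,r,z):=\sup_{k\ge0}2^{-k}\big(r+2^{-k}s-4^{-k}\big).$$

The affine functions defining $q$ are negative at the origin and their coefficients tend to zero. Hence $0\le q(x)=o(\|x\|)$ as $x\to0$, and $\partial f(0)=K$. For $x=(s,r,z)\ne0$ there are three cases.

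If $r<0$, then $\|a\|\le\sqrt c$ shows that all but finitely many of the affine functions defining $f_0$ are negative on the positive multiples of a neighborhood of $x$. So the point $x$ is regular, and the vector $x$ is straight at $0$.

If $r\ge0$ and $x\notin\mathbb{R}_+d$, then $-s+cr+\langle a,z\rangle>0$ for a suitable $(c,a)\in\Lambda$, and $\delta_K^*(x)>0$. The point $x$ is regular by Lemma 2.3. The vector $x$ is straight at $0$, since $f_0(tx)=t\delta_K^*(x)$ for small $t>0$.

If $x$ is a positive multiple of $d$, then $\delta_K^*(x)=0$ and $q(tx)>0$ for all $t>0$. The point $x$ is again regular, but the vector $x$ is not straight at $0$.

Thus $\operatorname{Sing}f=\{0\}$ and $E(f)=\mathbb{R}d\setminus\{0\}$. To find $E(f^*)$ we examine the pairs $(0,u)$ with $u\in K$, noting that $\operatorname{cone}K=\mathbb{R}_+(\{-1\}\times P)$.

If $u\ne0$, write $u=\mu(-1,p)$ with $\mu>0$ and $p\in P$. Then $\langle u,d\rangle<0=\delta_K^*(d)$, so $d\notin B^\circ$, and $A=B^\circ$ by (6). The cone

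$$\operatorname{cone}K+\mathbb{R}u=\mathbb{R}u+(\{0\}\times D_P(p))$$

is polyhedral. By Lemma 4.3, $B$ is polyhedral too, and $A^\circ=B$.

If $u=0$, then $B=\operatorname{cone}K$, and $A$ is obtained from $B^\circ$ by removing the positive multiples of $d$. Since $(0,-1,0)\in B^\circ$, the cone $A$ is dense in $B^\circ$. Hence $A^\circ=\operatorname{cl}B=B\cup\mathbb{R}_+d^*$, by [8, Th. 8.2]. As $d^*\notin B$, (7) gives $E(f^*)=\mathbb{R}d^*\setminus\{0\}$. □

**Proposition 4.5.** *Given a dual pair $M,M^*$, there is a finite-valued co-finite convex function $f$ such that $E(f)$ and $E(f^*)$ consist of the non-zero multiples of the vectors of $M$ and of $M^*$, respectively.*

**Proof.** Put $p:=\dim M$ and $q:=\dim M^*$, and fix $d\in M$ and $h\in M^*$. We choose coordinates $(s,y,w)\in\mathbb{R}\times\mathbb{R}^q\times\mathbb{R}^p$ as follows. The coordinate $s$ is $\langle h,\cdot\rangle$, and $y$ is given by a basis of $\operatorname{dir}M^*$. These $q+1$ functionals are independent, and their common kernel is $\operatorname{dir}M$. We complete them with $p$ functionals vanishing at $d$. Writing $(\sigma,\eta,\omega)$ for the dual coordinates, we have

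$$M=\{(1,0,w)\mid w\in\mathbb{R}^p\},\qquad M^*=\{(1,\eta,0)\mid\eta\in\mathbb{R}^q\}.$$

Norms on $\mathbb{R}^0$ are understood to be zero. Define $f$ by (9), with

$$f_0(s,y,w):=\max\Big\{\|y\|_\infty,\ \sup_{k\ge0}\big(2^{-k}|s|+4^{-k}(\|w\|_\infty-1)\big)\Big\}.$$

By Lemma 2.3, singular points can only be zeros of $f_0$. These are the points $x=(0,0,\overline w)$ with $\|\overline w\|_\infty\le1$. Let $G:=\{(0,\eta,0)\mid\|\eta\|_1\le1\}$.

*Case 1: $\|\overline w\|_\infty<1$.* Near $x$ we have $\|y\|_\infty\le f_0\le\max\{\|y\|_\infty,cs^2\}$ for some constant $c$, and $f_0>0$ when $s\ne0$. So $\partial f(x)=G$, and the vectors which are not straight at $x$ are those with $y=0$ and $s\ne0$. They are the non-zero multiples of the vectors of $M$.

For $u=(0,\eta,0)\in G$, the cone $B$ is polyhedral and $B^\circ=\mathbb{R}\times N\times\mathbb{R}^p$, where $N$ is the normal cone at $\eta$ to the unit ball of $\|\cdot\|_1$. If $\|\eta\|_1=1$, then $N\ne\{0\}$, so $A$ is dense in $B^\circ$ by (6), and $A^\circ=B$. If $\|\eta\|_1<1$, then

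$$A=\{0\}\times\{0\}\times\mathbb{R}^p,\qquad B=\{0\}\times\mathbb{R}^q\times\{0\}.$$

Here $A^\circ\setminus B=\{\sigma\ne0,\ \omega=0\}$, the set of non-zero multiples of the vectors of $M^*$.

*Case 2: $\|\overline w\|_\infty=1$.* We must check that no new direction appears. Let $\Omega$ be the set of signed unit coordinate vectors $\omega\in\mathbb{R}^p$ with $\langle\omega,\overline w\rangle=1$. It is non-empty and linearly independent. Near the origin, $f(x+\cdot)$ is the support function of the compact set $K:=\operatorname{conv}(G\cup H)$, where

$$H:=\operatorname{conv}\big(\{0\}\cup\{(\pm2^{-k},0,4^{-k}\omega)\mid k\ge0,\ \omega\in\Omega\}\big).$$

So every vector is straight at $x$, and $A^\circ=\operatorname{cl}B$ for all $u\in K=\partial f(x)$. Since $\operatorname{cone}K$ contains $(\pm2^k,0,\omega)$ for all $k\ge0$ and $\omega\in\Omega$, we have

$$\operatorname{cone}K=\{(\sigma,\eta,\omega)\mid\omega\in\operatorname{cone}\Omega,\text{ and }\sigma=0\text{ if }\omega=0\}.\tag{10}$$

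Let $u=(\overline\sigma,\overline\eta,\overline\omega)\in K$. If $\overline\omega\ne0$, then (10) gives

$$\operatorname{cone}K+\mathbb{R}u=\mathbb{R}\times\mathbb{R}^q\times(\operatorname{cone}\Omega+\mathbb{R}\overline\omega),$$

and $B$ is closed by Lemma 4.3. If $\overline\omega=0$, then $u\in G$, and two possibilities remain.

When $\|\overline\eta\|_1<1$, both $B$ and $\operatorname{cone}K$ contain $\pm u$, so they are equal. By (10), $\operatorname{cl}B\setminus B=\{\sigma\ne0,\ \omega=0\}$, the set found in Case 1.

When $\|\overline\eta\|_1=1$, take $\overline y$ with $\|\overline y\|_\infty=\langle\overline y,\overline\eta\rangle=1$. We have $B=D_G(u)+\mathbb{R}_+(H-u)$. The functional $(\sigma,\eta,\omega)\mapsto-\langle\overline y,\eta\rangle$ is non-negative on the closed cone $D_G(u)$ and equals $1$ on the compact set $H-u$. Suppose that $g_i+\lambda_ih_i$ converges, with $g_i\in D_G(u)$, $\lambda_i\ge0$ and $h_i\in H-u$. Applying the functional shows that $\{\lambda_i\}$ is bounded. Passing to a subsequence along which $\lambda_i$ and $h_i$ converge, we see that the limit belongs to $B$. So $B$ is closed.

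The conclusion follows from (7). □

The functions of Propositions 4.4 and 4.5 are not quasipolyhedral, since $E(f)\ne\emptyset$. Combining them with Proposition 4.2, we obtain the classification of joint tests.

**Theorem 4.6.** *For direction sets $\Theta,\Theta^*$ in $\mathbb{R}^n$, the following statements are equivalent:*

(a) *Every finite-valued co-finite convex function $f$ such that $f$ is $\Theta$-quasipolyhedral and $f^*$ is $\Theta^*$-quasipolyhedral is quasipolyhedral.*

(b) *There are no non-zero orthogonal vectors $d\notin\Theta$ and $d^*\notin\Theta^*$, and there is no dual pair $M,M^*$ with $M\cap\Theta=M^*\cap\Theta^*=\emptyset$.*

**Example 4.7.** Let $n\ge2$, write $v=(v_1,v')\in\mathbb{R}\times\mathbb{R}^{n-1}$, and take

$$\Theta=\Theta^*=\{v\ne0\mid|v_1|\le\|v'\|\}.$$

The omitted vectors form two opposite open circular cones. No two of these vectors are orthogonal. The union of the cones contains no line, whereas one member of every dual pair does. So the joint test guarantees quasipolyhedrality, although neither of its halves does (apply Theorem 4.6 with one of the two sets empty).

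The cones cannot be enlarged to their closures. The vectors $(1,1,0,\dots,0)$ and $(1,-1,0,\dots,0)$ would then be omitted, and Proposition 4.4 would provide a counterexample.

## References

[1] J. Bair, R. Fourneau: Etude Géométrique des Espaces Vectoriels II: Polyèdres et Polytopes Convexes, Springer, Berlin (1980).

[2] Z. Błocki: Singular sets of separately analytic functions, Ann. Polon. Math. 56 (1992) 219–225.

[3] M. D. Fajardo: On the study of quasipolyhedral convex functions, J. Convex Analysis 17(1) (2010) 13–33.

[4] M. D. Fajardo, M. A. López, R. Puente: Linear representations and quasipolyhedrality of a finite-valued convex function, Optimization 57(2) (2008) 215–237.

[5] K. S. Kedlaya, P. Tynan: Detecting integral polyhedral functions, Confluentes Math. 1 (2009) 87–109; statements numbered as in arXiv:0811.3241.

[6] K. S. Kedlaya, L. Xiao: Differential modules on $p$-adic polyannuli, J. Inst. Math. Jussieu 9 (2010) 155–201; statements numbered as in arXiv:0804.1495.

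[7] V. Klee: Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

[8] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[9] J. Saint Raymond: Fonctions séparément analytiques, Ann. Inst. Fourier 40 (1990) 79–101.

[10] J. Siciak: Singular sets of separately analytic functions, Colloq. Math. 60/61 (1990) 281–290.
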